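# How Often Must a Network Be Read? Pass Lower Bounds for MANCaLog Cascades with Deadlines

Claude

*Autonomous unpublished manuscript*

## Abstract

The MANCaLog language computes the outcome of a network cascade by a polynomial-time fixed-point iteration that reads the network many times. In this paper, we ask how many readings are necessary when the agents fit in memory but the edges do not. We fix a program with two rules and one integrity constraint: an agent adopts a behavior permanently once half of its in-neighbors have done so, unless its deadline has passed. For $n$ agents, $n+1$ passes and $O(n\log n)$ bits of memory suffice. We prove that, in the worst case, every randomized algorithm with $\tilde O(n)$ bits of memory needs $\tilde\Omega(n)$ passes on directed networks and $\tilde\Omega(n^{2/3})$ passes on undirected ones. Yet two sites that share the edges can solve the problem with only $O(n\log^2 n)$ bits of communication. The best published pass lower bound that we know for a graph problem with near-linear communication is $\tilde\Omega(n^{1/3})$. We then show that both exponents are exact for the number of rounds between two sites exchanging $\tilde O(n)$-bit messages. The directed bound also holds, without deadlines, for two competing cascades.

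## 1. Introduction and Related Work

A discount that expires, a vote that closes, and a customer lost to a rival are all situations in which influence counts only if it arrives in time. Shakarian, Simari, and Schroeder [12] designed MANCaLog to express temporal and competitive effects while remaining tractable. They prove that its fixed-point operator $\Gamma$ converges after polynomially many applications. They also anticipate billion-node networks, and expect that such data will call for further optimizations.

At that scale, a reasoner may be able to store a few words per agent but not the edges, so each application of $\Gamma$ costs a pass over external storage. A natural optimization is to advance the cascade by many steps per pass. We show that, on worst-case directed networks, no algorithm gains more than a polylogarithmic factor in this way. Section 2 gives the program and the models of computation, Section 3 gives the bounds, and Section 4 applies them to competing cascades. Throughout, a tilde hides polylogarithmic factors.

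*The appendix contains complete proofs.*

### 1.1 Desiderata for a Lower Bound

We ask four things of a lower bound for cascade reasoning.

**1. A fixed, simple program.** The difficulty should come from the network. We use only the majority tipping function of [12].

**2. Irreversible adoption.** Each agent adopts at most once, so the whole history of the cascade fits in $O(n\log n)$ bits.

**3. Arbitrary algorithms.** The bound should allow randomization and need no complexity assumption.

**4. Low communication complexity.** Near-linear pass bounds are routine when two sites holding parts of the network must exchange $\Omega(n^2)$ bits. Following [1, 2], we want a problem for which $\tilde O(n)$ bits suffice, so that the bound measures how sequential the cascade is.

### 1.2 Related Work

MANCaLog and its successor LAT logic [10] come with upper bounds on the number of fixed-point iterations. We know of no published pass lower bound for either.

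The closest results concern graph streams. Assadi, Chen, and Khanna [1] proved the first polynomial pass lower bounds that meet criterion 4. Assadi, Ghosh, Loff, Mittal, and Mukhopadhyay [2] raised the exponent from $1/5$ to $1/3$ and extended the bound to $k$-cores, whose peeling process is a threshold cascade without deadlines. Blin et al. [3] give related distributed lower bounds. Table 1 compares these pass bounds with ours. Our constructions need deadlines or competition, so they do not improve the bound for $k$-cores.

**Table 1: Problems with $\tilde O(n)$ two-site communication.**

| Problem | Network | Passes with $\tilde O(n)$ memory |
|---|---|---|
| Lexicographically first maximal independent set [1, 2] | Undirected | $\tilde\Omega(n^{1/3})$ |
| $k$-cores and degeneracy [2] | Undirected | $\tilde\Omega(n^{1/3})$ |
| Majority cascade with deadlines (here) | Undirected | $\tilde\Omega(n^{2/3})$ |
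| Majority cascade with deadlines (here) | Directed | $\tilde\Theta(n)$ |
| Two competing cascades (here) | Directed | $\tilde\Theta(n)$ |

Like [1, 2], we reduce from pointer chasing [11] with each pointer split between the players. Those reductions spend a new layer of nodes on each pointer, so the number of pointers times their range is at most $n$. Our main contribution is a cascade in which both quantities are nearly $n$.

We borrow several tools. Routing many requests through a network of write-once gates is an idea of Heath, Kolesnikov, and Ostrovsky [9] and Heath [8]; we give a self-contained version. The one-way gadget follows Chen [6]. Proposition 3.1(b) uses threshold monitoring [7] and parallels the protocol in [2]. The only substantial result used without proof is the lifting theorem of Chattopadhyay et al. [5], stated in Section 6.4.

## 2. Framework

### 2.1 Syntax and Semantics

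Agents are the $n$ nodes of a simple directed graph $G=(V,E)$, and $\mathit{In}(v)$ is the set of in-neighbors of $v$. The network is *undirected* if $E$ is symmetric.

**Definition 2.1 (Cascade with Deadlines).** Given seeds $A_0\subseteq V$, deadlines $\mathit{dl}:V\to\{0,\dots,n\}$, and thresholds $\theta(v)\ge1$, the adopters at time $t\geq 1$ are
$$A_t=A_{t-1}\cup\{v : t\le \mathit{dl}(v),\ |\mathit{In}(v)\cap A_{t-1}|\ge\theta(v)\}.$$

Once a step adds nobody, no later step does. Hence $A_n$ is the final outcome, and deadline $n$ amounts to no deadline.

**Definition 2.2 (ADOPT).** Given $G$, $A_0$, $\mathit{dl}$, and an agent $v^*$, decide whether $v^*\in A_n$ under the majority thresholds $\theta(v)=\max(1,\lceil|\mathit{In}(v)|/2\rceil)$.

**Example 2.1.** Suppose that $v$ has four in-neighbors, which adopt at times 1, 3, 5, and 7. With deadline 4, agent $v$ adopts at time 4. With deadline 3, it never adopts. ■

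ADOPT is an entailment problem for a fixed MANCaLog rule set. Write $\langle L\rangle$ for the atom $\langle L,[1,1]\rangle$. Label the edges of $G$ with *tie*, add a loop labeled *self* at every agent, and take $t_{max}=n$. The rules and the integrity constraint are
$$\mathit{urged}\xleftarrow{1}\mathsf{Tr},(\langle \mathit{tie}\rangle,\mathsf{Tr},\langle \mathit{ad}\rangle)_{\mathit{tip}},\qquad \mathit{ad}\xleftarrow{1}\mathsf{Tr},(\langle \mathit{self}\rangle,\mathsf{Tr},\langle \mathit{ad}\rangle)_{\mathit{tip}},$$
$$\langle \mathit{ad}\rangle\hookleftarrow\langle \mathit{urged}\rangle\wedge\langle \mathit{open}\rangle .$$
Each rule sets its head to $[1,1]$ when at least half of the incoming edges of the given type come from agents that had $\langle\mathit{ad}\rangle$ one step earlier. We take $\mathit{tip}(0,0)=[0,1]$.

The fluent facts are $(\langle \mathit{ad}\rangle,v):[0,0]$ for seeds and $(\langle \mathit{open}\rangle,v):[0,\mathit{dl}(v)]$ for all agents. Only the bounds $[1,1]$ and $[0,1]$ arise, so the program is consistent. By induction on $t$, its minimal model has $\langle \mathit{ad}\rangle$ at agent $v$ and time $t$ exactly when $v\in A_t$.

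### 2.2 Passes and Rounds

**Definition 2.3 (Pass Algorithm).** A $p$-pass algorithm reads the edges and facts $p$ times, in an adversarial order, using $s$ bits of memory.

**Definition 2.4 (Two-Site Protocol).** The edges are partitioned between Alice and Bob. In an undirected network, the two directions of an edge go to the same site. Both sites know the rest of the instance and share random bits. A *round* is one message, and the last message contains the answer.

Algorithms and protocols must be correct with probability at least $2/3$ on every instance. Their local computation time is unrestricted.

## 3. Limits of Fixed Point Model Computation

We first record what is achieved by evaluating the rules one time point at a time.

**Proposition 3.1.** ADOPT can be solved deterministically

(a) in $n+1$ passes with $O(n\log n)$ bits of memory, and

(b) by a two-site protocol with $O(n)$ rounds and $O(n\log^2n)$ bits in total.

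Our main result shows that, on directed networks, saving a polylogarithmic factor in rounds raises the communication from nearly linear to nearly quadratic.

**Theorem 3.2.** There is $\varepsilon>0$ such that, for all large $n$, the following hold for two-site protocols solving ADOPT.

(a) On directed networks, a protocol with at most $\varepsilon n/\log^4n$ rounds needs at least $\varepsilon n^2/\log^7n$ bits.

(b) On undirected networks, a protocol with at most $\varepsilon n^{2/3}/\log^3n$ rounds needs at least $\varepsilon n^{5/3}/\log^6n$ bits.

The sites can simulate $p$ passes with $2p$ messages of at most $s$ bits by handing the memory back and forth. This gives the following.

**Corollary 3.3.** A $p$-pass algorithm for ADOPT with $s$ bits of memory has
$$p=\Omega\Big(\min\Big\{\frac{n}{\log^4n},\frac{n^2}{s\log^7n}\Big\}\Big).$$
If it need only handle undirected networks, it still has
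$$p=\Omega\Big(\min\Big\{\frac{n^{2/3}}{\log^3n},\frac{n^{5/3}}{s\log^6n}\Big\}\Big).$$

Thus Proposition 3.1(a) is optimal up to polylogarithmic factors when $s=\tilde O(n)$. The hard networks have far more than $n$ edges, as they must, since a sparse network fits in memory.

We now introduce the problem from which we reduce.

**Definition 3.1 (Chain).** Let $N$ be a large power of 4, let $k\in\{1,\sqrt N\}$, and let $M=Nk=2^\ell$. A *chain* consists of tables $f_0,\dots,f_{N-1}:\{0,1\}^\ell\to\{0,1\}^\ell$. Its *pointers* are $p_0=0^\ell$ and $p_{i+1}=f_i(p_i)$, and its *value* is the first bit of $p_N$. In a *random chain*, the tables are independent uniform permutations. A *sharing* represents each of the $NM\ell$ table bits as the inner product modulo 2 of a $b$-bit block held by Alice and a $b$-bit block held by Bob.

A *parallel decision tree* queries a batch of input bits in each round.

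**Lemma 3.4.** A deterministic parallel decision tree with at most $N/2$ rounds and at most $NM/1000$ queries finds the value of a random chain with probability less than $3/5$.

**Lemma 3.5.** Let $b=\Theta(\ell)$. There is a class of *balanced* chains, containing a random chain with probability $1-o(1)$, for which the following holds. Without communicating, the sites can turn any sharing into an instance of ADOPT with $O(Nk\ell^4)$ agents, whose in-degrees do not depend on the sharing. If the chain is balanced, then $v^*$ adopts exactly when the value is 1. If $k=\sqrt N$, the network is undirected.

The next example shows how deadlines allow all $N$ tables to use one pool of agents.

**Example 3.1.** An agent $r$ with threshold 3 listens to exactly one member of each of the pairs $(u_0,\bar u_0)$, $(u_1,\bar u_1)$, and $(u_2,\bar u_2)$. Each choice stores one bit. Suppose that the first two pairs have adopted completely, and then $u_2$ adopts. The first two pairs contribute exactly 2, whatever bits they store. So $r$ adopts precisely when it listens to $u_2$, which reveals the third bit. If the deadline of $r$ then passes, $\bar u_2$ can adopt without spoiling this answer. ■

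*Proof of Theorem 3.2 (sketch).* The cascade runs in $N$ phases. Phase $i$ routes $p_i$ to an unused pair, reads the blocks of $f_i(p_i)$ as in Example 3.1, and then completes the pair. With $k=1$, this needs only $\tilde O(N)$ agents.

In an undirected network, the reading agents also influence the pairs. We therefore spread the reads over $k$ separate sets of reading agents, so that each pair receives only $\tilde O(N/k)$ unwanted influence. Overriding that influence costs $\tilde O(N/k)$ agents per phase, while spreading the reads costs $\tilde O(k)$. Taking $k=\sqrt N$ gives $n=\tilde O(N^{3/2})$. In both cases, lifting turns Lemma 3.4 into a communication bound. □

The exponent $2/3$ is not an artifact of this construction, as the following protocol shows. Let $\kappa=\lceil n^{1/3}\rceil$ and $K=\kappa^2+2\kappa$. Define the *residual* $\rho_t(v)=\theta(v)-|\mathit{In}(v)\cap A_t|$ and the set
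$$Q_t=\{v\notin A_t:\mathit{dl}(v)>t,\ \rho_t(v)\le\kappa\}.$$

**Algorithm LOOK_AHEAD.** Exchange degrees, set $t=0$, and repeat the following stage.

1. Exchange counts to obtain $\rho_t$ and $Q_t$.
2. For each $v\in Q_t$ not treated in an earlier stage, each site announces $K$ of its edges from $v$ into $Q_t$. It chooses those whose other endpoints have the latest deadlines, and announces all of them if it has fewer than $K$.
3. Set $B_t=A_t$. For $\tau=t+1,\dots,n$, obtain $B_\tau$ from $B_{\tau-1}$ by adding each $v\in Q_t$ that has $\tau\le\mathit{dl}(v)$ and at least $\rho_t(v)$ announced edges to $B_{\tau-1}\setminus A_t$.
4. Find the first $t^*$ with $B_{t^*}\ne A_{t^*}$, together with $A_{t^*}$ (see Section 6.5). If there is none, return $B_n$. Otherwise set $t=t^*$.

**Theorem 3.6.** On undirected networks, LOOK_AHEAD computes $A_n$ deterministically with $O(n^{2/3}\log n)$ messages of $O(n\log n)$ bits each.

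Taken together, these results show that two sites exchanging $\tilde O(n)$-bit messages need $\tilde\Theta(n)$ rounds on directed networks and $\tilde\Theta(n^{2/3})$ rounds on undirected ones.

## 4. Applications

Competition, the fifth design criterion of [12], can take the place of deadlines. Consider the following process, in the spirit of the competitive threshold models of [4]. Products X and Y start from disjoint seed sets. An uncommitted agent adopts a product one step after at least a third of its in-neighbors, and at least one, have adopted it. The agent never changes its choice. Ties are broken by any fixed rule; none occurs in our instances.

**Theorem 4.1.** On directed networks, the bounds of Proposition 3.1 and Theorem 3.2(a) also hold for deciding whether a given agent ever adopts X. In particular, this problem takes $\tilde\Theta(n)$ passes with $\tilde O(n)$ bits of memory.

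## 5. Conclusion

In this paper, we showed that step-by-step evaluation of a fixed MANCaLog program uses a nearly optimal number of passes on worst-case directed networks, given near-linear memory. For two sites with near-linear messages, making the network undirected lowers the exponent of the round complexity from $1$ to exactly $2/3$.

Two questions remain open. LOOK_AHEAD may store about $n^{5/3}$ edges, so the pass complexity on undirected networks is only known to lie between $\tilde\Omega(n^{2/3})$ and $n+1$. We also do not know whether a single cascade without deadlines can require nearly $n$ passes.

## References

[1] S. Assadi, Y. Chen, and S. Khanna. Polynomial pass lower bounds for graph streaming algorithms. *STOC*, 2019.

[2] S. Assadi, P. Ghosh, B. Loff, P. Mittal, and S. Mukhopadhyay. Polynomial pass semi-streaming lower bounds for k-cores and degeneracy. arXiv:2405.14835, 2024.

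[3] L. Blin, Y. S. Couto, C. G. Fernandes, P. Fraigniaud, M. Kiwi, P. Montealegre, and I. Rapaport. Lower bounds for the distributed computation of degeneracy and k-core. arXiv:2611.21511, 2026.

[4] A. Borodin, Y. Filmus, and J. Oren. Threshold models for competitive influence in social networks. *WINE*, 2010.

[5] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056, 2019.

[6] N. Chen. On the approximability of influence in social networks. *SIAM J. Discrete Math.*, 2009.

[7] G. Cormode, S. Muthukrishnan, and K. Yi. Algorithms for distributed functional monitoring. *SODA*, 2008.

[8] D. Heath. Parallel RAM from cyclic circuits. arXiv:2309.05133, 2023.

[9] D. Heath, V. Kolesnikov, and R. Ostrovsky. Tri-state circuits: A circuit model that captures RAM. *CRYPTO*, 2023.

[10] K. Mukherji et al. Lattice Annotated Temporal (LAT) logic for non-Markovian reasoning. arXiv:2509.02958, 2025.

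[11] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[12] P. Shakarian, G. I. Simari, and R. Schroeder. MANCaLog: A logic for multi-attribute network cascades (technical report). arXiv:1301.0302, 2013.

## 6. Appendix

### 6.1 Proof of Proposition 3.1

(a) The first pass records seeds, deadlines, and in-degrees. Each further pass counts $|\mathit{In}(v)\cap A_{t-1}|$ for every $v$, which gives $A_t$.

(b) The sites exchange in-degrees and initial counts, and then both maintain $A_t$. For each agent $v$, they remember its residual $\rho$ at their last exchange about $v$. While $\rho\geq1$, a site flags $v$ when at least $\lceil\rho/2\rceil$ in-neighbors along its own edges have adopted since that exchange.

Without a flag, at most $2(\lceil\rho/2\rceil-1)<\rho$ new in-neighbors have adopted, so $v$ is below its threshold. After a flag, the sites exchange their counts for $v$, and the residual falls to at most $\lfloor\rho/2\rfloor$. Once it is nonpositive, both know from the deadline whether $v$ adopts at the next step, and they stop monitoring $v$. Each agent causes $O(\log n)$ exchanges of $O(\log n)$ bits, and each time step takes $O(1)$ rounds. □

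### 6.2 Proof of Lemma 3.4

Let $q\le NM/1000$ bound the number of queries. The *frontier* is the first unknown entry among $f_0(p_0),f_1(p_1),\dots$. It moves only when it is queried. We strengthen the tree in three ways.

- A query reveals a whole table entry.
- The queries of a round are made one at a time, in nonincreasing order of table index, skipping known entries.
- As soon as $M/8$ entries of a table are known, its remaining entries are queried, starting with the frontier if it lies in that table.

At most $8q$ entries become known. Whenever the frontier is queried, at most $M/8$ entries of its table are known. The frontier then leaves that table, so by the order of the queries it is queried at most once per round.

Consider a frontier query in table $i$. Given everything known so far, its answer is uniform on the set $Y$ of values with no known preimage under $f_i$, and $|Y|\ge7M/8$. For $y\in Y$, let $S(y)$ be the set of known entries met by following $y$ through $f_{i+1},f_{i+2},\dots$ until the first unknown entry. If the answer is $y$, the frontier advances by $1+|S(y)|$ tables.

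**Claim.** Over one execution, all the sets $S(y)$ are pairwise disjoint.

For a single frontier query, this follows from injectivity. Suppose that an entry lies in $S(y)$ for a query in table $i$, and in $S(y')$ for a later query in table $i'>i$. The known path from $y$ to that entry includes an entry of table $i'$. By injectivity, the value of this entry is $y'$. So $y'$ already had a known preimage, a contradiction.

Let $J$ be the sum of $|S(y)|$ over the answers actually received. By the claim,
$$\mathbb E[J]\le\frac{8}{7M}\cdot8q<\frac N{100}.$$
The whole path becomes known only if $J\ge N/2$, which has probability at most $1/50$.

Otherwise, the frontier ends in a table with fewer than $M/8$ known entries. Condition on the known entries and on all later tables. Then $p_N$ is uniform on at least $7M/8$ strings, and at most $M/2$ of them begin with the bit that the tree outputs. The success probability is therefore at most $1/50+4/7<3/5$. □

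### 6.3 Proof of Lemma 3.5

We first allow arbitrary thresholds, and convert them to majorities at the end. Only the agents called readers have deadlines.

**Balanced chains.** Let $\lambda=\log_2N$. The first $\lambda$ bits of a string in $\{0,1\}^\ell$ are its *group*, and the remaining bits are its *position*. There are $k$ positions. We call $0,\dots,N-1$ the *phases*.

For $0\le j\le\lambda$, $0\le e<N/2^j$, and $g\in\{0,1\}^j$, there is a *bucket* $(j,e,g)$ at level $j$. Its *epoch* is $\{e2^j,\dots,(e+1)2^j-1\}$. Its *members* are the phases $i$ in the epoch for which $p_i$ begins with $g$. A chain is *balanced* if every bucket has at most $\ell$ members and every position occurs at most $2N/k$ times among $p_0,\dots,p_{N-1}$.

In a random chain, $p_1,\dots,p_{N-1}$ are independent and uniform. A bucket has more than $\ell$ members with probability at most $\binom{2^j}{\ell}2^{-j\ell}\le1/\ell!$, and there are at most $(\ell+1)2^\ell$ buckets. The condition on positions is trivial for $k=1$, and follows from the Chernoff and union bounds for $k=\sqrt N$. So a random chain is balanced with probability $1-o(1)$.

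The network below is defined for every sharing. In its analysis, we assume that the chain is balanced.

**Wires and gates.** A *wire* from $u$ to $v$ consists of new agents $c_1,c_2,c_3$ with thresholds $1,1,2$ and the undirected edges $uc_1$, $uc_2$, $c_1c_3$, $c_2c_3$, and $c_3v$. None of these agents adopts before $u$. If $u$ adopts at time $t$, then $c_1$ and $c_2$ adopt at $t+1$, and $c_3$ adopts at $t+2$. A wire thus acts as a one-way edge with delay 3.

The gate $\mathrm{Th}_q$ is an agent with threshold $q$ and a wire from each of its arguments; $\mathrm{Th}_0$ is a seed. The gates $\wedge$ and $\vee$ are special cases.

**The router.** For $0\le i\le N$, $1\le m\le\ell$, and $\beta\in\{0,1\}$, there is an *address agent* $\mathit{adr}_i[m,\beta]$. It is *correct* if $\beta=p_i[m]$. The correct address agents of phase 0 are seeds, and the others of phase 0 have threshold 1 and no incoming wire.

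Every bucket has $\ell$ *slots*. Its $q$-th slot *holds* its $q$-th smallest member, and is *empty* if there is none. Each slot $\sigma$ has agents $\sigma[m,\beta]$ and $\sigma[\emptyset]$.

At level 0, the first slot of the bucket of phase $i$ has $\sigma[m,\beta]=\mathit{adr}_i[m,\beta]$. In the other slots, $\sigma[\emptyset]$ is a seed. All remaining agents of level 0 have threshold 1 and no incoming wire.

For a bucket $(j+1,e,g\beta)$, let $\sigma_1,\dots,\sigma_{2\ell}$ list the slots of its two *parents*, first $(j,2e,g)$ and then $(j,2e+1,g)$. Put
$$\mathit{yes}_h=\sigma_h[j+1,\beta],\qquad \mathit{no}_h=\sigma_h[\emptyset]\vee\sigma_h[j+1,1-\beta].$$
The $q$-th slot $\sigma$ of the bucket is given by
$$\sigma[m,\gamma]=\bigvee_{h=q}^{2\ell}\Big(\sigma_h[m,\gamma]\wedge \mathit{yes}_h\wedge \mathrm{Th}_{q-1}(\mathit{yes}_1,\dots,\mathit{yes}_{h-1})\wedge \mathrm{Th}_{h-q}(\mathit{no}_1,\dots,\mathit{no}_{h-1})\Big),$$
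$$\sigma[\emptyset]=\mathrm{Th}_{2\ell-q+1}(\mathit{no}_1,\dots,\mathit{no}_{2\ell}).$$
A bucket uses $O(\ell^3)$ gates and wires, and has delay at most 12.

**Claim 1.**

(i) Suppose that only correct address agents have adopted by time $t$. If $\sigma[m,\gamma]$ has adopted by time $t$, then $\sigma$ holds some phase $i$, and $\mathit{adr}_i[m,\gamma]$ adopted no later than $\sigma[m,\gamma]$. If $\sigma[\emptyset]$ has adopted by time $t$, then $\sigma$ is empty.

(ii) Suppose that all correct address agents of phases $0,\dots,i$ have adopted by time $T$. Then the following agents of level $j$ have adopted by time $T+12j$: every $\sigma[m,p_{i'}[m]]$ for which $\sigma$ holds a phase $i'\le i$, and every $\sigma[\emptyset]$ for which $\sigma$ is empty and the epoch of its bucket lies in $\{0,\dots,i\}$.

Both parts are proved by induction on the level, and are immediate at level 0. Call $\sigma_h$ *relevant* if it holds a member of the new bucket. By balance, the relevant slots list all these members in increasing order.

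For (i), the induction hypothesis shows that $\mathit{yes}_h$ adopts only if $\sigma_h$ is relevant, and $\mathit{no}_h$ only if it is not. If the $h$-th conjunction adopts, then $\sigma_h$ is relevant and exactly $q-1$ earlier slots are relevant. So $\sigma$ holds the same phase as $\sigma_h$. If $\sigma[\emptyset]$ adopts, at most $q-1$ slots are relevant, so $\sigma$ is empty.

For (ii), let $\sigma$ and $\sigma_h$ hold the phase $i'\le i$. Each slot before $\sigma_h$ either holds a smaller phase, or is an empty slot of the first parent while $\sigma_h$ is in the second. In the latter case, the epoch of the first parent lies below $i'$. So every earlier slot supplies its *yes* or *no*, and the $h$-th conjunction adopts in time. If the whole epoch lies in $\{0,\dots,i\}$, all $2\ell$ slots supply their *yes* or *no*, which gives the statement about empty slots. This proves the claim.

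**Cells and amplifiers.** Let $H=12\ell+6$. Let $W=1$ if $k=1$, and $W=4\ell bk+1$ if $k=\sqrt N$. A *leaf slot* is a slot $\sigma$ of a bucket $(\lambda,0,g)$, and $g$ is its group. It receives the following *amplifiers*, each with threshold 2 and two parallel wires from a single source.

- For each $(m,\beta)$, there are $W$ amplifiers with source $\sigma[m,\beta]$.
- There are $\ell W$ *flush* amplifiers. Their source is the end of a path of wires from $\sigma[1,g[1]]$, chosen so that the total delay to the amplifiers is $H$.

For each position $a$, the slot has two *cells* $u(\sigma,a)$ and $\bar u(\sigma,a)$, both with threshold $\ell W$. Both are joined to all flush amplifiers of $\sigma$. In addition, $u(\sigma,a)$ is joined to the amplifiers of $\sigma[m,(ga)[m]]$ for every $m$, where $ga$ denotes concatenation. These edges are undirected. If $\sigma$ holds phase $i$ and $p_i=ga$, we call $u(\sigma,a)$ the *target* of phase $i$.

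**Readers.** Let $w_i(\alpha)\in\{0,1\}^{2\ell b}$ list the blocks of both sites for the entry $f_i(\alpha)$. Put $T_i=iD$, with $D$ fixed below.

For each phase $i$, position $a$, index $d\le2\ell b$, and bit $\gamma$, there is a *reader* $r(i,a,d,\gamma)$ with threshold $i+1$ and deadline $T_i+H$. For every leaf slot $\sigma$, of group $g$, this reader has an edge from
$$u(\sigma,a)\ \text{ if }w_i(ga)[d]=\gamma,\qquad\text{and from }\bar u(\sigma,a)\ \text{ otherwise.}$$
These edges are directed toward the reader when $k=1$, and undirected when $k=\sqrt N$. The reader is *correct* if $a$ is the position of $p_i$ and $\gamma=w_i(p_i)[d]$. Equivalently, it has an edge from the target of phase $i$.

Only these edges depend on the sharing, and each is determined by one bit held by one site. Every reader is joined to exactly one cell of each leaf slot. Every cell is joined to exactly one reader for each $(i,d)$. Hence no in-degree depends on the sharing.

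**Decoders.** In phase $i$, the gate $\bigvee_a r(i,a,d,\gamma)$ represents the statement that input bit $d$ equals $\gamma$. From these gates, we compute the $\ell$ inner products by a circuit with $O(\ell b)$ binary gates and depth $O(b)$. Each Boolean gate is represented by two agents, one for each value, and each of them is a disjunction of conjunctions according to the truth table. If only correct readers adopt, then only output agents agreeing with $p_{i+1}$ adopt. If all correct readers adopt, then all these output agents adopt within some delay $D'=O(b)$.

Let $D=O(\ell)$ be a multiple of 3 with $D\ge2H+D'+3$. A *clock*, which is a path of $ND/3$ wires from a seed, supplies an agent that adopts at time exactly $T_{i+1}-3$. The agent $\mathit{adr}_{i+1}[m,\beta]$ is the conjunction of that agent and the corresponding decoder output. Finally, $v^*=\mathit{adr}_N[1,1]$.

**Claim 2.**

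(a) An address agent of index $i$ adopts only if it is correct, and not before $T_i$.

(b) A cell adopts only if its slot holds some phase $i$, and only after $T_i$. Unless it is the target of phase $i$, it adopts only after $T_i+H$.

(c) Only correct readers adopt.

Suppose that the earliest violation occurs at time $t$. Then Claim 1(i) applies up to time $t-1$. The violation is not of (a), by the clock and the soundness of the decoder.

Consider (b). When $k=1$, readers do not influence cells. When $k=\sqrt N$, at most $2N/k=2k$ phases use a given position, and each has $2\ell b$ correct readers. In either case, readers contribute less than $W$ to the count of any cell before time $t$. A violation in slot $\sigma$ must fall into one of two cases.

- The slot is empty, or it holds a phase $i$ with $t\le T_i$. Then no agent $\sigma[m,\beta]$ and no cell of $\sigma$ has adopted before $t$. Hence no amplifier of $\sigma$ has adopted, and no cell of $\sigma$ reaches its threshold.
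- The slot holds a phase $i$ with $T_i<t\le T_i+H$, and the cell is not the target. At most one cell of $\sigma$ has adopted before $t$, so an amplifier can have adopted only through its wires. No flush amplifier has done so before $T_i+H$, and the other amplifiers that have adopted agree with $p_i$. The count of the cell is therefore less than $(\ell-1)W+W$, which is its threshold.

Consider (c). A reader of phase $i$ can adopt only at a time $t\le T_i+H$. By (b), the cells that adopted earlier lie in the $i+1$ leaf slots holding phases $0,\dots,i$, and in the last of these only the target can have adopted. The reader has threshold $i+1$ and is joined to one cell per slot. It must therefore be joined to the target, so it is correct. This proves the claim.

**Claim 3.** For $0\le i\le N$, all correct address agents of index $i$ adopt by time $T_i$.

This holds for $i=0$. Suppose that it holds up to some $i<N$. By Claim 1(ii), for each $i'\le i$, the agents $\sigma[m,p_{i'}[m]]$ of the leaf slot holding $i'$ adopt by $T_{i'}+12\ell$. For $i'<i$, the flush amplifiers then make every cell of that slot adopt by $T_{i'}+2H\le T_i$. The target of phase $i$ adopts by $T_i+12\ell+4$.

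Each correct reader of phase $i$ thus has $i+1$ adopting in-neighbors by time $T_i+H-2$, and adopts before its deadline. The decoder finishes by $T_i+H+D'\le T_{i+1}-3$, which completes the induction.

By Claims 2 and 3, $v^*$ adopts exactly when the value of the chain is 1.

**Size and majority thresholds.** Including wires, the router has $O(N\ell^4)$ agents. The amplifiers account for $O(N\ell^2W)=O(Nk\ell^4)$ agents, and everything else for $O(Nk\ell^2)$. The total $n_0$ is thus $O(Nk\ell^4)$. It bounds every threshold and in-degree and, because of the clock, also $T_N$.

Add $n_0$ new seeds and $2n_0$ non-seed agents with deadline 0, which never adopt. Join each original non-seed agent, of in-degree $\delta$ and threshold $\theta$, to $n_0-\theta$ of the former and $n_0+\theta-\delta$ of the latter by undirected edges. Its in-degree becomes $2n_0$. Half of its in-neighbors have adopted exactly when $\theta$ of its original in-neighbors have. The result is the required instance of ADOPT. □

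### 6.4 Proof of Theorem 3.2

We use the following case of [5, Theorem 5.1]. It applies because the inner product on $b$ bits has discrepancy at most $2^{-b/2}$.

**Lifting theorem.** There is a constant $c$ with the following property. Let each site hold $\mu\geq 2$ blocks of $b\ge c\log\mu$ bits, and consider a public-coin protocol with $R$ rounds and $C\le2b\mu$ bits. Then there is a randomized parallel decision tree with $R$ rounds and $O(C/b+1)$ queries whose output, on every $z\in\{0,1\}^\mu$, is within statistical distance $2^{-\Omega(b)}$ of the transcript of the protocol on uniformly random blocks with inner products $z$.

Take $\mu=NM\ell\le2^{3\ell}$ and $b=\lceil3c\ell\rceil$. Suppose that a protocol with at most $N/2$ rounds and $C$ bits solves the instances of Lemma 3.5. We show that
$$C=\Omega(bNM)=\Omega(\ell N^2k).$$
This is immediate if $C>2b\mu$. Otherwise, the protocol finds the value of every balanced chain, under every sharing, with probability at least $2/3$. The tree given by the lifting theorem therefore finds the value of a random chain with probability at least $2/3-o(1)>3/5$. After fixing its coins, Lemma 3.4 shows that it makes more than $NM/1000$ queries, which gives the bound.

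Given $n$, choose the largest $N$ for which the instance has at most $n$ agents, and pad it with isolated agents. Then $\ell=\Theta(\log n)$.

For (a), take $k=1$. Then $N=\Omega(n/\log^4n)$ and $C=\Omega(n^2/\log^7n)$.

For (b), take $k=\sqrt N$. Then $N=\Omega(n^{2/3}/\log^{8/3}n)$ and $C=\Omega(\ell N^{5/2})=\Omega(n^{5/3}/\log^{17/3}n)$. □

### 6.5 Proof of Theorem 3.6

We first implement step 4. For every $v\notin A_t$, the sites find the least $\tau(v)\in\{t,\dots,n\}$ with $|\mathit{In}(v)\cap B_{\tau(v)}|\ge\theta(v)$, taking $\tau(v)=\infty$ if there is none. The sets $B_\tau$ increase, so simultaneous binary searches do this with $O(\log n)$ messages of $O(n\log n)$ bits. Whenever $A_{\tau-1}=B_{\tau-1}$, we have
$$A_\tau=B_{\tau-1}\cup\{v\notin A_t:\tau(v)<\tau\le\mathit{dl}(v)\}.$$
Both sites can therefore follow the true cascade up to and including its first difference from $B$. This also proves correctness.

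To bound the number of stages, let
$$\Phi_t=\sum_{x\in V}\min\big(\kappa,\max(0,\rho_t(x))\big).$$
This quantity is nonincreasing in $t$ and lies in $[0,n\kappa]$.

**Claim.** In a stage that goes from $t$ to $t^*$, at least one of the following holds:

1. at least $\kappa$ agents adopt during $(t,t^*]$;
2. at least $\kappa$ agents adopt at times $t$ and $t+1$ together;
3. $\Phi_t-\Phi_{t^*}\ge\kappa^2$.

Announced edges are real edges, so $B_{t^*}\subseteq A_{t^*}$. Take $w\in A_{t^*}\setminus B_{t^*}$. If $w\notin Q_t$, then $\rho_t(w)>\kappa$, and case 1 holds.

Otherwise, an unannounced edge joins $w$ to an agent of $B_{t^*-1}\setminus A_t\subseteq Q_t$. Both endpoints adopt during $(t,t^*]$. Let $v$ be the endpoint treated later in step 2 (either one in case of a tie), at time $t_0\le t$. The times at which an agent belongs to $Q$ form an interval, so the other endpoint was in $Q_{t_0}$, and its deadline exceeds $t$. The site holding the edge therefore announced $K$ other neighbors of $v$, all in $Q_{t_0}$ and all with deadlines exceeding $t$.

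Fewer than $\kappa$ of these neighbors adopted before time $t$. This is clear if $t_0=t$. If $t_0<t$, it follows from $\rho_{t_0}(v)\le\kappa$ and $\rho_{t-1}(v)\ge1$, where the latter holds because $v\in Q_t$.

Unless case 2 holds, at least $K-2\kappa=\kappa^2$ of these neighbors thus lie outside $A_{t+1}$. Each such neighbor $x$ has $\mathit{dl}(x)>t$ and was in $Q_{t_0}$, so $1\le\rho_t(x)\le\kappa$. As the network is undirected, the adoption of $v$ lowers the residual of every such $x$. So case 3 holds, which proves the claim.

The three cases occur in at most $n/\kappa$, $2n/\kappa$, and $n/\kappa$ stages, respectively. There are hence $O(n^{2/3})$ stages, and steps 1 and 4 use $O(n^{2/3}\log n)$ messages in all. Step 2 announces at most $2nK$ edges in total. These fit into $O(K)=O(n^{2/3})$ messages of $O(n\log n)$ bits, plus $O(1)$ messages per stage. □

### 6.6 Proof of Theorem 4.1

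The process stops changing within $n$ steps. The proof of Proposition 3.1 applies with two counts per agent.

For the lower bound, take a hard instance of Theorem 3.2(a). Its thresholds are known to both sites. We first simulate it with arbitrary thresholds, each agent using the same threshold for both products. All new edges are directed.

Create one X-seed, $n$ Y-seeds, and a path $y_0,y_1,\dots,y_{2n}$ with thresholds 1, where $y_0$ is a Y-seed. Then $y_j$ adopts Y at time $j$. Every original agent $v$ gets a *relay*. The relay is an X-seed if $v\in A_0$. If $v\notin A_0$ and $\mathit{dl}(v)=0$, it has threshold 1 and no in-neighbors. Every other $v$ also gets a *sensor*, connected as follows.

- The sensor has threshold $\theta(v)$. It listens to the relays of $\mathit{In}(v)$, to $\theta(v)-1$ Y-seeds, and to $y_{2\mathit{dl}(v)-1}$.
- The relay has threshold 2. It listens to the sensor and to the X-seed.

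A relay never adopts Y, and it adopts X one step after its sensor does. By induction on time, sensors adopt X only at odd times and relays only at even times. A sensor that is still uncommitted after time $2\mathit{dl}(v)-1$ adopts Y at time $2\mathit{dl}(v)$. No tie occurs, since its X-count did not change at the preceding odd time. It follows that the relay of $v$ has X at time $2t$ exactly when $v\in A_t$.

This network has $n_1=O(n)$ agents. Give each non-seed agent, of in-degree $\delta$ and threshold $\theta$, additional in-neighbors from shared pools: $n_1-\theta$ seeds of each product, and $n_1+2\theta-\delta$ non-seed agents that have no in-neighbors. Its in-degree becomes $3n_1$, and the one-third rule reproduces the threshold $\theta$ for both products.

The final network has $O(n)$ agents, and the sites build it without communication. Theorem 3.2(a) therefore carries over, with a smaller $\varepsilon$. □
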